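# Bilateral boundary control of a 2-D reaction-diffusion equation with known bounded input delays varying in space and time: rapid stabilization and sharp overshoot exponents

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper treats a reaction-diffusion equation on a rectangle, actuated on two opposite sides through delays that depend on position and time. Guan, Chen, Qi and Du obtained exponential stability for one constant delay common to both sides. Here the two delays are arbitrary bounded Borel functions, assumed known over a finite window ahead. No continuity, smallness or bound on the delay rate is required. For every large $\mu$, a linear full-state feedback gives the decay rate $\mu$, with overshoot at most $\exp(C\mu^2)$, in the $L^2$ norm of the state and the $H^1$ norm of the actuator states. The exponent $2$ drops to $3/2$ for delays that depend on time only, and to $1$ for Lipschitz delays with rate uniformly below one. Each of the three classes contains a delay for which no input achieves a smaller exponent. With increasing gains, the decay $\exp(-ct^2)$ is attained for all such Borel delays, while for one delay and one initial state no input does better than $\exp(-Ct^2\log^6t)$. Stabilization at any rate, without the explicit overshoot bound, extends to smooth domains in dimension two and higher.

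**Keywords:** 2-D reaction-diffusion; Space- and time-varying input delay; Predictor feedback; Rapid stabilization; Bilateral boundary control.

## 1. Introduction

Heat conduction with internal generation, chemical reactors and population models lead to unstable reaction-diffusion equations. When such a process is actuated along a wall, the commands may reach different points of the wall at different times. They may also be held, dropped or delivered out of order. All these effects are described by an input delay $\tau(x,t)$. In general it is discontinuous, and $t-\tau(x,t)$ is not increasing in $t$.

Compensation of a constant delay is well understood. Krstic [2] treats the 1-D equation by backstepping. Prieur and Trélat [3] combine a modal decomposition with the Artstein transformation [4]. Djebour, Takahashi and Valein [5] extend that approach to any dimension and any decay rate, and Kunisch and Rodrigues [6] consider nonautonomous parabolic equations.

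Less is known for non-constant delays. The predictor for a known time-varying delay inverts the map $t\mapsto t-\tau(t)$, and so needs a delay rate below one [7]. Qi and Krstic [8] compensate a time-independent, spatially varying delay in an in-domain input. Lhachemi, Prieur and Shorten [9] allow an uncertain in-domain delay depending on both variables, provided that it stays close to a constant. Wang and Fridman [10] treat unknown fast-varying delays of limited size in 2-D. Boundary control with a delay varying in space and time is named as future work by Munteanu [11].

The cost of a prescribed decay rate $\mu$ has been studied mainly without delay. Xiang [12] obtains the overshoot $e^{C\sqrt\mu}$ for the internally controlled heat equation. Xiang, Xiao and Zhang [13] obtain $e^{C\sqrt\mu\log\mu}$ for a modal boundary feedback in 1-D. Rapid stabilization under periodic sampling is proved in [14].

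Bilateral backstepping was developed by Vazquez and Krstic [15]. The work closest to this paper is that of Guan, Chen, Qi and Du [1], who apply it on a rectangle with one constant delay. Their main theorem gives exponential stability in $L^2\times H^1\times H^1$ for compatible initial data, at a rate that is not assigned. They sketch the case of two distinct constant delays and leave delays varying in space or in time open.

We settle these cases for known delays, with the same plant and norm but a different controller. We know of no earlier result on the compensation of arbitrary bounded space- and time-varying boundary delays, or on its cost. The main difficulty is that such a delay cannot be inverted, so the boundary value cannot be chosen freely. A delay does, however, preserve the sign of the input. What matters is therefore how long one must wait until the boundary flux of an adjoint solution keeps one sign, at some point, for a few delay lengths.

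We bound this waiting time using logarithmic convexity, a tool that goes back to Agmon and Nirenberg [16]. The feedback combines a predictor of Artstein type with the weighted Gramian design of [17,18]. The lower bounds use an adjoint solution in which successive modes dominate in turn, a device reminiscent of Meshkov's examples [19].

The contributions are the following.

- Every decay rate $\mu$ is achieved for every pair of known bounded Borel delays, without compatibility conditions. For large $\mu$ the overshoot is at most $\exp(C\mu^\theta)$, where $\theta=1$, $3/2$ or $2$ according to the class of delays (Theorem 1).
- The three exponents are optimal in the worst case over each class, even among open-loop inputs (Theorem 3). For $\theta=2$, the bounds on the logarithm of the overshoot differ by a factor of order $\log^6\mu$.
- Stabilization at any rate also holds on smooth domains with a bounded reaction coefficient and actuation on a boundary patch (Theorem 2).

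Section 2 constructs the controller and Section 3 proves stability. Section 4 gives the lower bounds, and Section 5 concludes.

**Notation.** Let $I=(-L,L)$, $\mathcal D_1=I\times(-l,l)$, $\mathcal D_2=I\times(0,h)$ and $Y=L^2(I;\mathbb R^2)$. Unmarked norms and inner products of functions are those of $L^2$, and $|\cdot|$ is the Euclidean norm. The state space is $\mathcal X=L^2(\mathcal D_1)\times H^1(\mathcal D_2)^2$, with
$$\|X\|^2=\|u\|_{L^2}^2+\|v_1\|_{H^1}^2+\|v_2\|_{H^1}^2 .$$
The positive constants $C$ and $c$ may change from line to line. They depend only on $L,l,\lambda,h$, and on $K$ in class (D1) below.

## 2. Controller design

### 2.1 Problem description

For $\lambda>0$ and $(x,y)\in\mathcal D_1$, consider
$$
\begin{aligned}
&u_t=u_{xx}+u_{yy}+\lambda u,\qquad u(\pm L,y,t)=0,\\
&u(x,l,t)=U_1(x,t-\tau_1(x,t)),\qquad u(x,-l,t)=U_2(x,t-\tau_2(x,t)).
\end{aligned}\tag{1}
$$
The delays $\tau_i:I\times[0,\infty)\to[0,h]$ are known Borel functions, and $h>0$ is arbitrary. We distinguish three classes, each with an exponent $\theta$.

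| Class | Additional assumption on $\tau_1,\tau_2$ | $\theta$ |
|---|---|---|
| (D1) | Lipschitz with constant $K\ge1$, and $\partial_t\tau_i\le1-1/K$ a.e. | $1$ |
| (D2) | independent of $x$ | $3/2$ |
| (D3) | none | $2$ |

The setting of [1] is $\tau_1=\tau_2\equiv h$, which belongs to (D1).

Fix an initial time $t_0\ge0$. An input $U=(U_1,U_2)$ is *admissible* if it lies in $H^1(I\times(t_0-h,t_1))^2$ for every $t_1>t_0$. The actuator states are $v_i(x,s,t)=U_i(x,t+s-h)$, and they satisfy $\partial_tv_i=\partial_sv_i$ on $\mathcal D_2$. We write $v=(v_1,v_2)$ and $X=(u,v)$. The initial state $X(t_0)$ fixes $U$ on $[t_0-h,t_0]$.

Put $\rho_i(x,t)=t-\tau_i(x,t)$. For almost every $x$, an admissible input is continuous in time. Hence the boundary value
$$g=\mathcal TU,\qquad (\mathcal TU)_i(x,t)=U_i(x,\rho_i(x,t)),$$
is well defined. The Sobolev inequality in the time variable gives
$$\|g(t)\|\le\Big\|\sup_{t-h\le s\le t}|U(\cdot,s)|\Big\|\cdot\sqrt2\le C\|v(t)\|_{H^1}.\tag{2}$$

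Define
$$\varphi_n(x)=L^{-1/2}\sin\frac{n\pi(x+L)}{2L},\qquad \phi_m(y)=l^{-1/2}\sin\frac{m\pi(y+l)}{2l},$$
and $\sigma_{nm}=an^2+bm^2-\lambda$, where $a=\pi^2/(4L^2)$ and $b=\pi^2/(4l^2)$. For fixed $n$, the numbers $\sigma_{nm}$ are at least $3b$ apart.

Solutions of (1) are understood in the usual transposition sense. That is, the coefficients $u_{nm}=\langle u,\varphi_n\phi_m\rangle$ satisfy
$$\dot u_{nm}=-\sigma_{nm}u_{nm}+\beta m\,\big\langle(-1)^{m+1}g_1+g_2,\varphi_n\big\rangle,\qquad\beta=\frac{\pi}{2l^{3/2}}.\tag{3}$$

Fix a rate $\mu\ge\mu_0:=2+a+b$, and let $\Lambda=\{(n,m):\sigma_{nm}\le2\mu\}$. On $\Lambda$ we have $n,m\le C\sqrt\mu$. The vector $Pu=(u_{nm})_{(n,m)\in\Lambda}$ obeys
$$\frac{d}{dt}Pu=-S\,Pu+Bg,$$
where $S=\operatorname{diag}(\sigma_{nm})$ and $B:Y\to\mathbb R^\Lambda$ is read off from (3). Note that $\|B\|\le C\mu$, and that $\|e^{Ss}\|\le e^{2\mu s}$ for $s\ge0$.

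Outside $\Lambda$ we have $2\sigma_{nm}\ge3\mu+cm^2$. For each $n$, therefore,
$$\sum_{m:\,(n,m)\notin\Lambda}m^2e^{-2\sigma_{nm}s}\le Cs^{-3/2}e^{-3\mu s}.$$
By (3) and Parseval's identity, the part $u^\perp$ of $u$ carried by these modes satisfies
$$\|u^\perp(t)\|\le e^{-2\mu(t-t_0)}\|u(t_0)\|+C\int_{t_0}^t(t-r)^{-3/4}e^{-\frac32\mu(t-r)}\|g(r)\|\,dr.\tag{4}$$
The kernel is integrable, so every admissible input determines a unique $u\in C([t_0,\infty);L^2(\mathcal D_1))$.

### 2.2 The predictor transformation

The delays may be rough in $x$, whereas the input must belong to $H^1$. We therefore generate it through a filter. Let
$$\mathcal A=(\kappa^2-\partial_{xx})^{1/2},\qquad\kappa=8\mu,$$
where $\partial_{xx}$ carries Neumann conditions and acts on each component. Then $D(\mathcal A)=H^1(I)^2$ and $\|\mathcal Af\|^2=\kappa^2\|f\|^2+\|f_x\|^2$. The new control variable is
$$W=U_t+\mathcal AU.\tag{5}$$
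For admissible $U$,
$$\frac d{dt}\|\mathcal A^{1/2}U\|^2=2\langle\mathcal AU,U_t\rangle=\|W\|^2-\|\mathcal AU\|^2-\|U_t\|^2 .\tag{6}$$
Integrating the first equality from $s$ to $t$ and averaging over $s\in[t-h,t]$ gives
$$\|\mathcal A^{1/2}U(t)\|^2\le C\mu\|v(t)\|_{H^1}^2.\tag{7}$$
Conversely, by (6) and (7), any history in $H^1$ and any $W\in L^2_{\rm loc}([t_0,\infty);Y)$ produce an admissible input through (5).

We need pointwise values of the filter response. The subordination formula
$$e^{-s\mathcal A}=\frac{s}{2\sqrt\pi}\int_0^\infty r^{-3/2}e^{-s^2/(4r)}e^{-\kappa^2r}e^{r\partial_{xx}}\,dr$$
gives, for $s>0$,
$$|(e^{-s\mathcal A}f)(x)|\le e^{-\kappa s}f^*(x),\qquad f^*:=\sup_{r>0}|e^{r\partial_{xx}}f|,\qquad\|f^*\|\le C\|f\|.\tag{8}$$
The last inequality is the $L^2$ maximal theorem for symmetric diffusion semigroups [20, Chapter III].

Define the kernel $\gamma(r,q):Y\to Y$ by
$$(\gamma(r,q)f)_i(x)=\begin{cases}\big(e^{-s\mathcal A}f_i\big)(x)\big|_{s=\rho_i(x,r)-q},&\rho_i(x,r)>q,\\ 0,&\text{otherwise.}\end{cases}$$
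It is strongly measurable and vanishes for $r\le q$. By (8),
$$\|\gamma(r,q)\|\le C\min\{1,e^{-8\mu(r-q-h)}\}.\tag{9}$$
Suppose that $W\in L^2(\mathbb R;Y)$ has bounded support, and let $\Psi(s)=\int_{q<s}e^{-(s-q)\mathcal A}W(q)\,dq$. Then
$$(\mathcal T\Psi)(r)=\int\gamma(r,q)W(q)\,dq.\tag{10}$$
Indeed, for almost every $x$ the majorant $q\mapsto W(q)^*(x)$ is integrable. The integral defining $\Psi$, evaluated at such an $x$, is continuous in $s$ by dominated convergence. It may thus be evaluated at $s=\rho_i(x,r)$.

Let $U^t$ be the input obtained by switching $W$ off at time $t$. Thus $U^t(s)=U(s)$ for $s\le t$, and $U^t(s)=e^{-(s-t)\mathcal A}U(t)$ for $s>t$. For a prediction horizon $T_p>h$, set
$$Z(t)=Pu(t)+\int_t^{t+T_p}e^{S(r-t)}B\,(\mathcal TU^t)(r)\,dr.\tag{11}$$
This is a bounded linear function of $X(t)$. By (2) and (8),
$$|Z(t)-Pu(t)|\le e^{C\mu T_p}\|v(t)\|_{H^1}.\tag{12}$$

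**Lemma 1.** *For every admissible input, $Z$ is locally absolutely continuous and*
$$\dot Z=-SZ+\mathcal B(t)W+\mathcal E(t)U,\tag{13}$$
*where*
$$\mathcal B(t)=\int_t^{t+T_p}e^{S(r-t)}B\gamma(r,t)\,dr,\qquad\mathcal E(t)=e^{ST_p}B\gamma(t+T_p,t).$$

**Proof.** Since $(\mathcal TU^t)(r)=g(r)$ for $r\le t$,
$$e^{St}Z(t)=e^{St_0}Pu(t_0)+\int_{t_0}^{t+T_p}e^{Sr}B(\mathcal TU^t)(r)\,dr.$$
By (10),
$$(\mathcal TU^t)(r)=(\mathcal TU^{t_0})(r)+\int_{t_0}^t\gamma(r,q)W(q)\,dq.$$
Insert this and split the double integral along the line $r=q+T_p$. Fubini's theorem gives
$$e^{St}Z(t)=e^{St_0}Z(t_0)+\int_{t_0}^te^{Sq}\mathcal B(q)W(q)\,dq+\int_{t_0}^te^{S(q+T_p)}B(\mathcal TU^q)(q+T_p)\,dq.$$
As $T_p>h$, we have $(\mathcal TU^q)(q+T_p)=\gamma(q+T_p,q)U(q)$. This proves (13). ∎

### 2.3 The feedback law

For a second horizon $T\ge1$, define the matrix
$$G(t)=\int_t^{t+T}e^{-6\mu(q-t)}e^{S(q-t)}\mathcal B(q)\mathcal B(q)^*e^{S(q-t)}\,dq.$$
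The horizons are chosen in Section 3 so that $G(t)$ is invertible. The controller is
$$U_t+\mathcal AU=-\mathcal B(t)^*G(t)^{-1}Z(t).\tag{14}$$

**Remark 1.** The controller adds no state, because $U(t)$ is the trace of $v(t)$ at $s=h$. At time $t$ it uses $X(t)$ and the values of the delays on $[t,t+T+T_p]$. If the delays do not depend on time, then $\gamma(r,q)$ depends only on $r-q$, and the controller is time-invariant.

## 3. Stability analysis

**Theorem 1.** *Fix one of the classes (D1)–(D3), with exponent $\theta$. For every $\mu\ge\mu_0$ there are horizons $T,T_p\le C\mu^{\theta-1}$ with the following property. For every pair of delays in the class, every $t_0\ge0$ and every $X(t_0)\in\mathcal X$, the closed-loop system (1), (14) has a unique solution with admissible input, and*
$$\|X(t)\|\le e^{C\mu^\theta}e^{-\mu(t-t_0)}\|X(t_0)\|,\qquad t\ge t_0.\tag{15}$$

The proof has three steps. We first show that every combination of low modes can be excited through the delay. We then deduce bounds on $G$. Finally, we establish well-posedness and apply a Lyapunov function.

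**Proposition 1.** *There is a $T$ with $1\le T\le C\mu^{\theta-1}$, the same for all delays in the class, with the following property. For every $t\ge0$ and every unit vector $\zeta\in\mathbb R^\Lambda$, some $\Psi\in H^1(I\times\mathbb R)^2$ vanishing outside $I\times[t,t+T]$ satisfies*
$$\|\Psi\|_{H^1}\le e^{C\mu T},\qquad\int_t^\infty\zeta^\top e^{S(r-t)}B(\mathcal T\Psi)(r)\,dr\ge1.\tag{16}$$

**Proof.** The classes are invariant under forward time shifts, so let $t=0$. Take $\Psi=(0,\psi)$ and put $\alpha_{nm}=\beta m\zeta_{nm}$, so that $|\alpha|\ge\beta$. The integral in (16) equals
$$\mathcal I=\int_0^\infty\!\!\int_IF(x,r)\,\psi(x,\rho_2(x,r))\,dx\,dr,\qquad F(x,r)=\sum_\Lambda\alpha_{nm}e^{\sigma_{nm}r}\varphi_n(x).$$
Since $\psi$ can be rescaled, it suffices to obtain $\|\psi\|_{H^1}\le e^{C\mu T}$ and $|\mathcal I|\ge e^{-C\mu T}$.

Fix a Lipschitz function $\chi\ge0$ that equals $1$ on $[-h,h]$ and vanishes outside $[-2h,2h]$. For any delay and any $t_*$,
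$$\chi(\rho_2(x,r)-t_*)=\begin{cases}1,&0\le r-t_*\le h,\\0,&|r-t_*|>3h.\end{cases}\tag{17}$$

*Class (D3).* The function $\omega(r)=\log|e^{Sr}\alpha|^2$ is convex, and $-2\lambda\le\omega'\le4\mu$. Let $\delta>0$ be a small constant, fixed below, and put
$$R=4h,\qquad T=1+2R\lceil(4\mu+2\lambda)/\delta\rceil.$$
By the pigeonhole principle, $\omega'$ increases by at most $\delta$ on some interval $[t_*-R,t_*+R]\subset[0,T]$. Set
$$d=\frac{e^{St_*}\alpha}{|e^{St_*}\alpha|},\qquad\xi_{nm}=\sigma_{nm}-\tfrac12\omega'(t_*).$$
Then
$$\sum_\Lambda d_{nm}^2e^{\pm2R\xi_{nm}}=\exp\big(\omega(t_*\pm R)-\omega(t_*)\mp R\omega'(t_*)\big)\le e^{R\delta}.$$
Averaging over the two signs and using $|d|=1$, we obtain
$$\sum_\Lambda d_{nm}^2\sinh^2(R\xi_{nm})\le\varepsilon^2:=\tfrac12(e^{R\delta}-1).\tag{18}$$

For $|s|\le3h$, let $f(x,s)=\sum_\Lambda d_{nm}e^{\xi_{nm}s}\varphi_n(x)$. Then
$$F(x,t_*+s)=|e^{St_*}\alpha|\,e^{s\omega'(t_*)/2}f(x,s),$$
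and the factor in front of $f$ is at least $e^{-C\mu T}$.

For each $n$ the numbers $\xi_{nm}$ are $3b$-separated. Hence, uniformly in $n$, $\mu$ and $\delta$,
$$\sum_{m:\,\xi_{nm}\ne0}\frac{\xi_{nm}^2e^{6h|\xi_{nm}|}}{\sinh^2(4h\xi_{nm})}\le C,\qquad\sum_{m:\,|\xi_{nm}|\ge b}\frac1{\sinh^2(4h\xi_{nm})}\le C.$$
We now use Parseval's identity in $n$, the Cauchy–Schwarz inequality in $m$, and (18). The first sum gives $\|f_s(\cdot,s)\|\le C\varepsilon$ for $|s|\le3h$. The second shows that the terms with $|\xi_{nm}|\ge b$ contribute at most $C\varepsilon$ to $\|f(\cdot,0)\|$.

By (18), those terms also satisfy $\sum d_{nm}^2\le C\varepsilon^2$. The remaining terms have distinct indices $n$, so they are orthogonal. Thus $\|f(\cdot,0)\|\ge1-C\varepsilon$. It follows that
$$\Big\|\min_{|s|\le3h}|f(\cdot,s)|\Big\|\ge\|f(\cdot,0)\|-\int_{-3h}^{3h}\|f_s(\cdot,s)\|\,ds\ge1-C\varepsilon.$$
Fix $\delta$, independently of $\mu$, so that the right side is at least $1/2$. Then $T\le C\mu$, and there is a point $x_*$ with $|f(x_*,s)|\ge c$ for all $|s|\le3h$.

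We have $|f_x|\le e^{C\mu}$ for $|s|\le3h$. So there is an interval $J\subset I$ of length $e^{-C\mu}$ such that, on $J\times[t_*-3h,t_*+3h]$, the function $F$ has one sign and modulus at least $e^{-C\mu T}$. Let $\eta$ be the hat function of height one on $J$, and take $\psi(x,s)=\eta(x)\chi(s-t_*)$. Then $\|\psi\|_{H^1}\le e^{C\mu}$, and (17) gives $|\mathcal I|\ge e^{-C\mu T}$.

*Class (D2).* Let $N\le C\sqrt\mu$ be the largest second index occurring in $\Lambda$. Choose $(n,m_0)$ maximizing $|\alpha_{nm}|$, so that $|\alpha_{nm_0}|\ge c/\sqrt\mu$, and keep this $n$ fixed. Choose $R>3h$ with
$$2\sum_{j\ge1}e^{-(R-3h)bj}\le\tfrac12,$$
and put $T=1+2RN$.

The convex function $r\mapsto\max_m(\log|\alpha_{nm}|+\sigma_{nm}r)$ has at most $N$ affine pieces. Hence a single index $m_*$ attains the maximum on some interval $[t_*-R,t_*+R]\subset[0,T]$. Comparison at its endpoints gives, for $|r-t_*|\le3h$,
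$$|\alpha_{nm}|e^{\sigma_{nm}r}\le e^{-(R-3h)|\sigma_{nm}-\sigma_{nm_*}|}\,|\alpha_{nm_*}|e^{\sigma_{nm_*}r}.$$
So the term with index $m_*$ is, in modulus, at least twice the sum of the others. For these $r$, the function $\langle F(\cdot,r),\varphi_n\rangle$ therefore has one sign and modulus at least $\frac12|\alpha_{nm_0}|e^{-\lambda T}$. Take $\psi(x,s)=\varphi_n(x)\chi(s-t_*)$. Since $\rho_2$ does not depend on $x$, (17) gives $|\mathcal I|\ge e^{-C\mu T}$.

*Class (D1).* Here the delay can be inverted, and an elementary form of the moment method [21] applies. Keep $N,n,m_0$ as above and put $T=h+1$. Define
$$\tilde\psi(x,r)=\varphi_n(x)\Big[\prod_{m\ne m_0,\ (n,m)\in\Lambda}(\partial_r+\sigma_{nm})\Big]\sin^{2N}\!\big(\pi(r-h)\big)$$
for $h\le r\le h+1$, and $\tilde\psi=0$ otherwise. The product has fewer than $N$ factors. Thus $\tilde\psi$ is Lipschitz, with norm at most $(C\mu)^{N+1}\le e^{C\mu}$.

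Extend $\tau_2$ to negative times by its value at time $0$. Then $(x,r)\mapsto(x,\rho_2(x,r))$ is a bi-Lipschitz map of $I\times\mathbb R$ onto itself, with constants depending only on $K$. Define $\psi$ by $\psi(x,\rho_2(x,r))=\tilde\psi(x,r)$. It vanishes outside $I\times[0,T]$, and $\|\psi\|_{H^1}\le e^{C\mu}$. Orthogonality and integration by parts remove every mode except $(n,m_0)$, which leaves
$$\mathcal I=\alpha_{nm_0}\prod_{m\ne m_0}(\sigma_{nm}-\sigma_{nm_0})\int_h^{h+1}e^{\sigma_{nm_0}r}\sin^{2N}\!\big(\pi(r-h)\big)\,dr.$$
Each factor of the product has modulus at least $3b$, and the integral is at least $2^{-N-1}e^{-\lambda T}$. Hence $|\mathcal I|\ge e^{-C\mu}$. ∎

**Lemma 2.** *Let $T$ be as in Proposition 1. There is a constant $C_1>h$ such that, for $T_p=C_1T$ and all $t\ge0$,*
$$e^{-C\mu T}\,\mathrm{Id}\le G(t)\le e^{C\mu T}\,\mathrm{Id},\qquad\|G(t)^{-1/2}\mathcal E(t)\|\le1.$$

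**Proof.** Until $C_1$ is fixed, the constants do not depend on $T_p$. Given a unit vector $\zeta$, take $\Psi$ from Proposition 1 and put $W=\Psi_t+\mathcal A\Psi$. Then $W$ is supported in $[t,t+T]$ and $\|W\|_{L^2}\le e^{C\mu T}$. By (10) and (16),
$$1\le\int_t^{t+T}\!\!\int_q^\infty\zeta^\top e^{S(r-t)}B\gamma(r,q)W(q)\,dr\,dq.$$
By (9), this integral converges absolutely, and the part with $r>q+T_p$ has modulus at most $e^{C\mu T-6\mu T_p}$. This is below $1/2$ when $C_1$ is large. Consequently,
$$\frac12\le\int_t^{t+T}\zeta^\top e^{S(q-t)}\mathcal B(q)W(q)\,dq\le\big(\zeta^\top G(t)\zeta\big)^{1/2}e^{3\mu T}\|W\|_{L^2}.$$
This is the lower bound, with a constant independent of $C_1$.

Next, (9) gives $\|\mathcal E(t)\|\le e^{C\mu-6\mu T_p}$. Enlarging $C_1$ yields $\|G^{-1/2}\mathcal E\|\le1$. With $C_1$ now fixed, $\|\mathcal B(t)\|\le e^{C\mu T}$, and the upper bound follows. ∎

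**Proof of Theorem 1.** After a time shift, $t_0=0$.

*Well-posedness.* With $W=-\mathcal B^*G^{-1}Z$, equations (5) and (13) form a linear system for $(Z,U)$ in $\mathbb R^\Lambda\times Y$. Its generator is $\operatorname{diag}(-S,-\mathcal A)$ plus a bounded, strongly measurable perturbation. It therefore has a unique mild solution with the initial value determined by $X(0)$.

The resulting $W$ is locally bounded. Hence $U$, joined to its history, is admissible and determines $u$. By Lemma 1, the predictor (11) built from $(u,U)$ solves (13) with the same data, so it equals $Z$. This proves existence. By Lemma 1, every closed-loop solution solves the same system for $(Z,U)$, which proves uniqueness.

*Lyapunov function.* Let
$$V_1=Z^\top G^{-1}Z,\qquad V=V_1+\|\mathcal A^{1/2}U\|^2,\qquad p=G^{-1}Z.$$
Differentiating $G$ and dropping the nonnegative term from the upper limit gives
$$\dot G\ge6\mu G-SG-GS-\mathcal B\mathcal B^*\quad\text{a.e.}$$
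Since $W=-\mathcal B^*p$, we get from (13)
$$\dot V_1=2p^\top\dot Z-p^\top\dot Gp\le-6\mu V_1-\|W\|^2+2p^\top\mathcal EU.$$
By Lemma 2, the last term is at most $V_1+\|U\|^2$. On adding (6), the terms $\|W\|^2$ cancel. Since $\mathcal A\ge8\mu$,
$$\dot V\le-4\mu V-\tfrac14\big(\|\mathcal AU\|^2+\|U_t\|^2\big).$$
Integrating, and using (7), (12) and Lemma 2 to bound $V(0)$, we obtain
$$e^{4\mu t}V(t)+\frac14\int_0^te^{4\mu r}\big(\|\mathcal AU\|^2+\|U_t\|^2\big)dr\le V(0)\le e^{C\mu T}\|X(0)\|^2 .$$

*Return to the original variables.* As $\|\mathcal AU\|^2\ge\|U\|^2+\|U_x\|^2$, the integral term gives
$$\|v(t)\|_{H^1}^2\le e^{-4\mu(t-h)}\big(\|v(0)\|_{H^1}^2+4V(0)\big).$$
Also $|Z|^2\le\|G\|V$. Together with (12), these bounds give
$$|Pu(t)|+\|v(t)\|_{H^1}\le e^{C\mu T}e^{-2\mu t}\|X(0)\|.$$
By (2) and (4), $\|u^\perp(t)\|\le e^{C\mu T}e^{-\mu t}\|X(0)\|$. Since $T\le C\mu^{\theta-1}$, estimate (15) follows. ∎

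**Remark 2.** Proposition 1 uses only the side $y=-l$. By symmetry, the exponent $\theta$ is thus obtained as soon as one of the two delays satisfies the assumption of the class.

Increasing the rate in stages, as Coron and Nguyen [22] do without delay, gives superexponential decay.

**Corollary 1.** *Switching between the laws (14) at fixed times, with $\mu\to\infty$, gives*
$$\|X(t)\|\le Ce^{-ct^2}\|X(0)\|\ \text{ in class (D3)},\qquad\|X(t)\|\le Ce^{-ct^3}\|X(0)\|\ \text{ in class (D2)}.$$

**Proof.** Let $C_2$ be the constant in (15). In stage $j=0,1,\dots$, use the rate $\mu_j=2^j\mu_0$ for a time $6C_2\mu_j^{\theta-1}$. A complete stage multiplies the norm by at most $\exp(-5C_2\mu_j^\theta)$. During stage $j\ge1$, therefore,
$$\|X(t)\|\le\exp\big(C_2\mu_j^\theta-5C_2\mu_{j-1}^\theta\big)\|X(0)\|\le\exp\big(-\tfrac14C_2\mu_j^\theta\big)\|X(0)\|.$$
In that stage $t\le C\mu_j^{\theta-1}$, so $\mu_j^\theta\ge ct^{\theta/(\theta-1)}$. Stage $0$ is absorbed in the constant. ∎

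The rectangle is needed only for the quantitative estimates. The following theorem is proved in Appendix A.

**Theorem 2.** *Let $\Omega\subset\mathbb R^d$, $d\ge2$, be a bounded connected smooth domain, and let $\lambda\in L^\infty(\Omega;\mathbb R)$. Let $\Gamma\subset\partial\Omega$ be a nonempty open set with smooth, possibly empty, boundary. Consider*
$$u_t=\Delta u+\lambda(x)u,\qquad u=U(x,t-\tau(x,t))\ \text{ on }\Gamma,\qquad u=0\ \text{ on }\partial\Omega\setminus\Gamma.$$
*For all $h,\mu>0$ there is an $M$ with the following property. For every known Borel delay $\tau$ with values in $[0,h]$, a law of the form (14) gives a well-posed closed loop in $L^2(\Omega)\times H^1(\Gamma\times(0,h))$, and $\|X(t)\|\le Me^{-\mu(t-t_0)}\|X(t_0)\|$ for all $t\ge t_0\ge0$.*

## 4. Optimality of the exponents

**Theorem 3.** *In each class there are a delay $\tau_1=\tau_2$ and an initial state with $\|X(0)\|=1$ such that, for all large $\mu$ and every admissible input,*
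$$\sup_{t\ge0}e^{\mu t}\|X(t)\|\ge\begin{cases}\exp(c\mu)&\text{in (D1)},\\ \exp(c\mu^{3/2})&\text{in (D2)},\\ \exp(c\mu^2/\log^6\mu)&\text{in (D3)}.\end{cases}\tag{19}$$
*For the same delays and initial states, every admissible input satisfies, for all $t\ge2$,*
$$\|X(t)\|\ge e^{-Ct^3}\ \text{ in (D2)},\qquad\|X(t)\|\ge e^{-Ct^2\log^6t}\ \text{ in (D3)}.\tag{20}$$

Thus no exponent in Theorem 1 or Corollary 1 can be improved over its class. The delays in (20) are of sample-and-hold type. Their sampling instants are the zeros of a function that we now construct.

Choose modes $(n_j,m_j)$, $j\ge1$, with $m_j$ odd, such that the eigenvalues $s_j=\sigma_{n_jm_j}$ satisfy $s_1\ge1$ and $s_{j+1}\ge s_j+1$. Divide $[0,\infty)$ into consecutive intervals $J_j$, with midpoints $t_j$ and lengths $2\eta_j$. Let $\Phi$ be the convex function with $\Phi(0)=0$ and slope $s_j$ on $J_j$. Given signs $\epsilon_j=\pm1$, put
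$$w_j(t)=e^{\Phi(t_j)+s_j(t-t_j)},\qquad Q(x,t)=\sum_{j\ge1}\frac{\epsilon_j}{n_j}w_j(t)\varphi_{n_j}(x).$$
By convexity, $w_j\le e^\Phi$ on $[0,\infty)$, with equality on $J_j$. Applying this at time $t+1$ gives
$$w_j(t)\le e^{\Phi(t+1)-s_j}.\tag{21}$$
In particular, $Q$ is continuous, and it is entire in $t$.

Comparison at the endpoints of $J_j$ gives $w_i(t_j)\le e^{-\eta_j|s_i-s_j|}w_j(t_j)$. With $\delta_j=\min_{i\ne j}|s_i-s_j|$, it follows that
$$\sum_{i\ne j}w_i(t_j)\le\frac{2e^{-\eta_j\delta_j}}{1-e^{-\eta_j}}\,w_j(t_j).\tag{22}$$

**Proposition 2.** *Suppose that, for almost every $x$, the function $Q(x,\cdot)$ takes both signs in each interval $(qh/2,(q+1)h/2)$, $q=0,1,\dots$. Then there are a Borel delay $\tau_1=\tau_2$ with values in $[0,h]$ and a unit initial state such that every admissible input satisfies*
$$\|X(t)\|\ge c\,e^{-\Phi(t+1)},\qquad t\ge0.$$
*If all $n_j=1$, the delay is independent of $x$.*

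**Proof.** Define
$$\rho(x,t)=\max\{r\in[0,t]:\ r=0\ \text{or}\ Q(x,r)=0\},\qquad\tau_1=\tau_2=\min\{t-\rho,h\}.$$
The function $\rho$ is upper semicontinuous, hence Borel. It does not depend on $x$ if all $n_j=1$. By hypothesis, for almost every $x$ we have $t-\rho(x,t)\le h$ for all $t$, and the zeros of $Q(x,\cdot)$ are isolated.

Take $u(0)=\varphi_{n_1}\phi_{m_1}$ and $v(0)=0$. For almost every $x$, the function $g_i(x,\cdot)$ is piecewise constant. It vanishes on its first piece, and it jumps only at zeros of $Q(x,\cdot)$. Therefore
$$\int_0^tQ_t(x,r)g_i(x,r)\,dr=Q(x,t)g_i(x,t).$$
Set
$$\Theta(t)=\sum_j\frac{\epsilon_js_j}{\beta n_jm_j}w_j(t)u_{n_jm_j}(t).$$
Since every $m_j$ is odd, (3) gives
$$\Theta(t)-\Theta(0)=\int_0^t\langle Q_t,g_1+g_2\rangle\,dr=\big\langle Q(\cdot,t),g_1(t)+g_2(t)\big\rangle.$$
Termwise integration is justified by (21). From (21), (2) and $s_j\ge j$ we obtain
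$$|\Theta(0)|\le Ce^{\Phi(t+1)}\|X(t)\|.$$
The number $\Theta(0)$ is nonzero and does not depend on the input. ∎

To reach the exponent $2$, we need far more sign changes than a single transversal mode $\varphi_n$ can provide. The next lemma, proved in Appendix B, supplies the modes.

**Lemma 3.** *Let $N=4^\nu$, $k=4\nu$ and $\delta(N)=(12k/h)\log N$, where $\nu$ is a large integer. There is a list of modes $(n,m)\in(N,2N]^2$, with $n$ prime and $m$ odd, such that:*

1. *successive eigenvalues in the list increase by at least $\delta(N)$;*
2. *the list consists of at least $cN^2/\log^6N$ consecutive blocks of $k$ modes each;*
3. *the primes $n$ within each block are distinct.*

**Proof of Theorem 3.**

*Class (D1).* Take $\tau_i\equiv h$, $u(0)=\varphi_1\phi_1$ and $v(0)=0$. Then $\|u(h)\|=e^{-\sigma_{11}h}$ for every input, which gives (19).

*Class (D2).* Take $n_j=1$, $m_j=2pj+1$, $\epsilon_j=(-1)^j$ and $|J_j|=h/4$. Fix the integer $p$ so large that the conditions on $s_j$ hold and the factor in (22) is below one. Then $Q(x,t_j)$ has the sign $(-1)^j$, so Proposition 2 applies. As $s_j\le Cj^2$, we have $\Phi(t+1)\le Ct^3$ for $t\ge2$. This proves (20). Taking $t$ to be a small multiple of $\sqrt\mu$ gives (19).

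*Class (D3), choice of modes and intervals.* Concatenate the lists of Lemma 3 for all $\nu\ge\nu_0$, with $\nu_0$ large. The eigenvalues at scale $N$ lie between $(a+b)N^2-\lambda$ and $4(a+b)N^2-\lambda$. They are at distance at least $\frac34(a+b)N^2$ from those at other scales. Hence $\delta_j\ge\delta(N)$ for every mode at scale $N$.

Number all blocks by $q=0,1,\dots$. Assign to block $q$ the interval $[qh/2,(q+1)h/2]$, divided into $k$ equal intervals $J_j$. Then $\eta_j=h/(4k)$ and $\eta_j\delta_j\ge3\log N$. For large $\nu_0$, (22) yields
$$\sum_{i\ne j}w_i(t_j)\le CkN^{-3}w_j(t_j)<\frac{w_j(t_j)}{8N^2}.\tag{23}$$

*Choice of signs.* Put $\vartheta=\pi(x+L)/(2L)\in(0,\pi)$ and fix a block. The zeros of its $k$ functions $\sin n_j\vartheta$ cut $(0,\pi)$ into at most $2kN$ intervals. Each interval carries one vector of signs in $\{\pm1\}^k$.

At most $4k(k+1)N$ vectors differ in at most one place from one of these vectors or from its negative. For large $\nu_0$ this number is less than $2^k=N^2$, so we can choose the signs $\epsilon_j$ of the block outside this set. Whenever $\vartheta/\pi$ is irrational, $\epsilon_j\sin n_j\vartheta$ is then positive for at least two indices of the block, and negative for at least two.

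*Sign changes of $Q$.* Write
$$Q(x,t)=L^{-1/2}\sin\vartheta\sum_j\epsilon_jA_j(\vartheta)w_j(t),\qquad A_j(\vartheta)=\frac{\sin n_j\vartheta}{n_j\sin\vartheta},\qquad|A_j|\le1.$$
For distinct indices $i,j$ in a block, the primes $n_i$ and $n_j$ are distinct. So $pn_i+p'n_j=1$ for some integers with $|p|,|p'|\le2N$. It follows that
$$\sin\vartheta\le2N\big(|\sin n_i\vartheta|+|\sin n_j\vartheta|\big),\qquad\text{and hence}\qquad|A_i|+|A_j|\ge\frac1{4N^2}.$$
At each $\vartheta$, therefore, at most one index of the block has $|A_j|<1/(8N^2)$.

Consequently, for almost every $x$, each block contains an index with $\epsilon_jA_j\ge1/(8N^2)$ and an index with $\epsilon_jA_j\le-1/(8N^2)$. By (23), $Q(x,\cdot)$ has opposite signs at the two corresponding midpoints. Proposition 2 applies.

*Growth of $\Phi$.* Suppose that $t$ lies in an interval at scale $N>4^{\nu_0}$. The blocks of the preceding scale show that $t\ge cN^2/\log^6N$. The slope of $\Phi$ at $t$ is thus at most
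$$CN^2\le C(t+2)\log^6(t+2).$$
So $\Phi(t+1)\le Ct^2\log^6t$ for $t\ge2$, which proves (20). Taking $t$ to be a small multiple of $\mu/\log^6\mu$ gives (19). ∎

**Remark 3.** Some logarithmic loss in the last line of (19) is unavoidable if the bound is to hold on every rectangle. Let $L=l$. The distinct eigenvalues up to $2\mu$ are then $b$-separated. By Landau's theorem [23], only $O(z/\sqrt{\log z})$ integers up to $z$ are sums of two squares. So there are at most $C\mu/\sqrt{\log\mu}$ such eigenvalues.

In the proof of Proposition 1, write $F=\sum_\sigma F_\sigma(x)e^{\sigma r}$ over these eigenvalues, so that $\sum_\sigma\|F_\sigma\|^2=|\alpha|^2$. Apply the dominance argument of class (D2) with $\|F_\sigma\|_{L^\infty}$ in place of $|\alpha_{nm}|$, and with $T\le C\mu/\sqrt{\log\mu}$. At a point where the dominant $|F_\sigma|$ is largest, $|F|\ge e^{-C\mu T}$ for $|r-t_*|\le3h$. Since $|F_x|\le e^{C\mu T}$, a hat function on an interval of length $e^{-C\mu T}$ gives (16) for every Borel delay. On a square, Theorem 1 therefore holds in class (D3) with overshoot $\exp(C\mu^2/\sqrt{\log\mu})$.

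## 5. Conclusion

A reaction-diffusion equation on a rectangle can be stabilized at any rate through any pair of bounded Borel boundary delays that are known in advance over a finite window. The irregularity of the delays affects the cost and the length of that window. In the worst case, the logarithm of the overshoot is of order $\mu$ for Lipschitz delays with rate uniformly below one, of order $\mu^{3/2}$ for arbitrary time-varying delays, and equal to $\mu^{2+o(1)}$ for delays varying in both space and time.

The exact logarithmic factor in the last case is not determined here, nor are the exponents on general domains. Output feedback and delays that are not known in advance are also outside the present results.

## Appendix A. The proof of Theorem 2

In this appendix, constants may depend on $\Omega,\Gamma,\lambda,h$ and $\mu$, but not on the delay. Let $e_j\in C^1(\overline\Omega)$ be orthonormal Dirichlet eigenfunctions of $A=-\Delta-\lambda$, with eigenvalues $\sigma_j$. Increasing $\mu$ if necessary, assume that $\mu\ge2$ and that $\Lambda=\{j:\sigma_j\le2\mu\}$ is nonempty.

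Repeat Section 2 with $Y=L^2(\Gamma)$ and $(Bg)_j=-\int_\Gamma g\,\partial_\nu e_j$, and with the Neumann Laplace–Beltrami operator of $\Gamma$ in place of $\partial_{xx}$. Estimate (8) still holds by [20]. We use two standard facts, both recalled in [5, Section 3].

- For $c_0$ large and any $\varsigma>3/4$, the Dirichlet control operator is bounded from $L^2(\Gamma)$ into the dual of $D((A+c_0)^\varsigma)$.
- A Dirichlet eigenfunction whose normal derivative vanishes on $\Gamma$ is zero.

The first fact gives (4) with the exponent $7/8$ in place of $3/4$, which is still integrable. It remains to establish (16), since Lemmas 1 and 2 and the proof of Theorem 1 then apply unchanged.

Let $N=\#\Lambda$ and $T=1+7hN$. For a unit vector $\zeta$, put
$$F(x,r)=-\sum_{j\in\Lambda}\zeta_je^{\sigma_jr}\partial_\nu e_j(x).$$
Group equal eigenvalues. By the second fact, there is $x_*\in\Gamma$ such that $F(x_*,\cdot)$ is a nonzero real exponential sum with at most $N$ terms. By Rolle's theorem it has fewer than $N$ real zeros. So it has none on one of the disjoint intervals $[7ih,(7i+6)h]$, $0\le i<N$. Let $t_*$ be the midpoint of that interval.

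By continuity, $F$ has one sign and is bounded away from zero on $O\times[t_*-3h,t_*+3h]$, for some neighborhood $O\subset\Gamma$ of $x_*$. The same holds, uniformly, for all vectors close to $\zeta$. Take $\Psi(x,s)=\eta(x)\chi(s-t-t_*)$, where $\eta\ge0$ is a nonzero smooth function supported in $O$.

By (17), the integral in (16) is bounded away from zero for these vectors, uniformly in $t$ and in the delay. Finitely many such neighborhoods cover the unit sphere of $\mathbb R^\Lambda$. Rescaling the corresponding functions $\Psi$ gives (16). ∎

## Appendix B. The proof of Lemma 3

Let $\mathcal P$ be the set of pairs $(n,m)\in(N,2N]^2$ with $n$ prime and $m$ odd. Chebyshev's bound for primes gives $\#\mathcal P\ge cN^2/\log N$.

Let $r(j)$ be the number of integer pairs $(n,n')\in(N,2N]^2$ with $n^2-n'^2=j$. Factoring the differences of squares gives
$$\sum_jr(j)^2\le N^2+2\,\#\{(e_1,e_2,e_3,e_4)\in\{1,\dots,4N\}^4:\ e_1e_2=e_3e_4\}.$$
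Every such quadruple has the form $(ip,\,i'q,\,iq,\,i'p)$, with $p,q$ coprime and $i,i'\le4N/\max(p,q)$. Hence
$$\sum_jr(j)^2\le N^2+32N^2\sum_{p,q\le4N}\frac1{\max(p,q)^2}\le CN^2\log N.$$

Write $\delta=\delta(N)$, so that $1\le\delta\le C\log^2N$ for large $N$. The number of ordered pairs of modes in $\mathcal P$ whose eigenvalues differ by at most $\delta$ is bounded by
$$\sum_{|aj+bj'|\le\delta}r(j)r(j')\le\frac12\sum_{|aj+bj'|\le\delta}\big(r(j)^2+r(j')^2\big)\le C\delta N^2\log N.$$
By the Cauchy–Schwarz inequality, the eigenvalues of $\mathcal P$ therefore meet at least
$$\frac{(\#\mathcal P)^2}{C\delta N^2\log N}\ge\frac{cN^2}{\log^5N}$$
of the intervals $[i\delta,(i+1)\delta)$, $i\in\mathbb Z$.

At least half of these intervals have indices $i$ of the same parity. Pick one mode from each of those intervals, and order the chosen modes by eigenvalue. Successive eigenvalues differ by at least $\delta$. Cut the list into blocks of $k$ consecutive modes and discard the remainder. This leaves at least $cN^2/\log^6N$ blocks.

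Two distinct modes with the same $n$ have eigenvalues at least $bN$ apart. The blocks occupy disjoint subintervals of an interval of length $3(a+b)N^2$. Hence at most $CN$ blocks contain a repeated prime. After these are discarded, at least $cN^2/\log^6N$ blocks remain for large $N$, with a smaller constant $c$. ∎
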